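# SpeqNets on Random Graphs: Tight Failure Rates for the Sparse and the Dense Weisfeiler–Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-dimensional Weisfeiler–Leman algorithm ($k$-WL) colors $n^k$ tuples. The $(k,s)$-LWL, which underlies SpeqNets, colors only $O(n^s)$ of them on graphs of bounded degree. Worst-case examples show that this saving costs expressive power, but not how much. We determine, up to a constant factor in the exponent, the probability that each of these algorithms fails to identify a sparse random graph. For the $k$-WL, it is $n^{-\Theta(k)}$. On random graphs with prescribed bounded degrees of at least three, the sparse algorithm attains the same rate, with $s=1$ when the degrees are far from regular and with $s=2$ when they are regular. On supercritical Erdős–Rényi graphs, the parameters exchange roles: the probability is $n^{-\Theta(s)}$ for all $2\le s\le k\le\log n$. The proofs rest on tail bounds for equitable partitions. In particular, for every fixed $d\ge3$, almost every $d$-regular graph has no nontrivial equitable partition. This was previously known for large degrees.

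## 1 Introduction

Message-passing graph neural networks (GNNs) are bounded by the 1-WL [16, 23], so they cannot separate two regular graphs of the same degree and order. Networks modeled on the $k$-WL are stronger, but they store $n^k$ features. Morris, Rattan, Kiefer, and Ravanbakhsh [18] proposed to keep only the $k$-tuples that induce at most $s$ connected components. Their algorithm is the $(k,s)$-LWL, and its neural version is the $(k,s)$-SpeqNet. On graphs of bounded degree, the exponent of the cost is $s$ rather than $k$.

How much expressive power does this saving cost? Separation results do not tell, since one pair of graphs separates two algorithms that agree on all other inputs. Statements about almost all graphs do not tell either, since the 3-WL already identifies almost every graph in the standard sparse models. We therefore count the graphs that an algorithm misses. The *failure probability* of an algorithm is the probability that, for a random graph $G$, it does not distinguish $G$ from some graph $H\not\simeq G$.

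**Present work.** We determine the logarithm of the failure probability up to a constant factor, for both hierarchies and in three models; see Table 1.

| Model | $(k,1)$-LWL | $(k,s)$-LWL, $s\ge2$ | $k$-WL, $k\ge3$ |
|---|---|---|---|
| $d$-regular, $d\ge 3$ | $\min\{(d-1)^k/k,\ k\log n\}$ | $k\log n$ | $k\log n$ |
| Irregular, degrees $\ge3$ | $k\log n$ | $k\log n$ | $k\log n$ |
| $G(n,\lambda/n)$, $\lambda>1$ | $k$ | $s\log n$ | $k\log n$ |

*Table 1: An entry $g$ stands for failure probability $e^{-\Theta(g)}$; see Theorem 1.*

With minimum degree three, the parameter $s$ hardly matters. For each level of the dense hierarchy, a SpeqNet of linear or quadratic size misses far fewer graphs. On regular graphs, connected tuples alone catch up once $k$ is of order $\log\log n$. Erdős–Rényi graphs contain long paths of nodes of degree two, and there the polynomial rate is governed by $s$ alone.

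### 1.1 Related work

**Sparse higher-order GNNs.** Local aggregation on tuples was introduced in [17] and the bound on components in [18]. Related restrictions appear in set-based networks [25] and in transformers [19]. Comparisons between such models, e.g., [18, 24, 26], concern the worst case. Our lower bounds use the graphs of Cai, Fürer, and Immerman [11]. The ideas of subdividing these graphs and of comparing one cycle with two shorter ones come from [18].

**Random graphs.** The 1-WL identifies almost all graphs [3], with exponentially small failure probability [4]. Bollobás [8] and Kučera [14] gave canonical labelings for almost all regular graphs of fixed degree, the latter in linear average time. Anastos, Kwan, and Moore [1] and Verbitsky and Zhukovskii [21] treated sparse Erdős–Rényi graphs and showed that low-dimensional refinement succeeds with probability tending to one. We are not aware of earlier matching bounds, as a function of $k$, even for the $k$-WL.

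**Equitable partitions.** Isaev, Makai, McKay, Prałat, Tan, and Zhukovskii [13] showed that, if $d\to\infty$ and $n-d\to\infty$, the 1-WL refines every nonconstant coloring of almost every $d$-regular graph to a discrete one. Their argument needs large degree; Theorem 2 covers every fixed $d\ge3$. Backhausz and Szegedy [5] used an entropy inequality to exclude approximate coverings of a *fixed* weighted graph. Lemma 5 builds on their idea and makes it uniform in the number of classes. Lemma 4 is in the spirit of the classical first-moment proofs that random regular graphs are asymmetric; see [22].

## 2 Preliminaries

Logarithms are natural, and $n$ is sufficiently large. Implicit constants may depend on the fixed parameters of the model, but not on $k$, $s$, or $m$.

**Graphs.** Graphs are finite and simple unless we call them multigraphs. A partition of the nodes is *equitable* if any two nodes of one class have equally many edges into each class, with loops counted twice. If the maximum degree is $\Delta$, the sizes of adjacent classes differ by a factor of at most $\Delta$. The *defect* of a partition is the number of nodes in classes of size at least two.

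The *unfolding* at a node is the rooted tree of non-backtracking walks starting there. Nodes in one class of an equitable partition have isomorphic unfoldings, also when these are colored by the classes.

The *kernel* of a multigraph is obtained by repeatedly deleting nodes of degree at most one, deleting components that are cycles, and suppressing nodes of degree two. All its degrees are at least three. A component without kernel nodes is a tree or unicyclic. In any other component, every cycle contains a kernel node.

**Random graphs.** We consider three distributions on graphs with node set $[n]$.

- **(Reg)** A uniform $d$-regular graph, for fixed $d\ge3$ and even $dn$.
- **(Irr)** A uniform graph with prescribed degrees in $\{3,\dots,D\}$, where no degree is taken by more than $(1-\eta)n$ nodes, for fixed $D$ and $\eta>0$.
- **(ER)** The graph $G(n,p)$ with $p=\lambda/n$, for fixed $\lambda>1$.

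The *configuration model* gives each node as many half-edges as its prescribed degree and pairs them uniformly at random. We use four standard facts.

**(F1)** Each model is a mixture of configuration models, conditioned on being simple, and this condition has probability $\Omega(1)$. For bounded degrees, see [22]. For (ER), give each pair of nodes a Poisson number of edges with mean $p/(1-p)$, and each node a Poisson number of loops with half that mean.

**(F2)** Given its degrees, the kernel of a configuration model is a configuration model. Indeed, each deletion or suppression leaves a uniform pairing of the remaining half-edges.

**(F3)** Let $\Lambda_\ell=\sum_{j=3}^{\ell}(d-1)^j/(2j)$. If $\ell\ge 3$ and $(d-1)^{2\ell-1}=o(n)$, a graph from (Reg) has girth greater than $\ell$ with probability $(1+o(1))e^{-\Lambda_\ell}$ [15].

**(F4)** Fix $\varepsilon>0$. With probability $1-e^{-\Omega(n)}$, a graph from (ER) has at most $\lambda n$ edges and $\Omega(n)$ nodes of each of the degrees one and two. With the same probability, its largest component has $\Omega(n)$ nodes and all others have at most $\varepsilon n$; see [9]. The largest component also has $\Omega(n)$ more edges than nodes, as one sees by exposing the edges in two rounds, the first of them supercritical.

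### 2.1 Node-refinement algorithms

Let $V(G)^k_s$ be the set of $k$-tuples whose entries induce a subgraph with at most $s$ components. The *atomic type* of a tuple records the equalities and adjacencies among its entries. A *$j$-move* replaces the $j$th entry by one of its neighbors, provided that the result lies in $V(G)^k_s$. Moves are reversible.

A *stable $(k,s)$-coloring* of $G$ and $H$ is a coloring $C$ of $V(G)^k_s\,\dot\cup\,V(H)^k_s$ such that $C(\mathbf v)$ determines the atomic type of $\mathbf v$ and, for each $j$, the multiset of colors reached by $j$-moves. It is *balanced* if every color occurs equally often in $G$ and in $H$. The $(k,s)$-LWL [18] computes the coarsest stable coloring and compares color counts. Hence it does not distinguish $G$ and $H$ if and only if they have a balanced stable $(k,s)$-coloring. The $(1,1)$-LWL is the 1-WL and computes the coarsest equitable partition.

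As in [18], the $k$-WL is the oblivious version. For $k\ge2$, it distinguishes the same graphs as the $k$-variable counting logic $\mathsf C^k$ [11, 12]. A move needs one extra variable, so the $(k+1)$-WL is at least as strong as the $(k,s)$-LWL. An algorithm *identifies* $G$ if it distinguishes $G$ from every non-isomorphic graph.

## 3 The $(k,s)$-LWL on random graphs

### 3.1 Expressivity

Our main result makes Table 1 precise.

**Theorem 1.** Fix one of the three models. Let $2\le k\le n^{1/4}$ in (Reg) and (Irr), let $2\le k\le\log n$ in (ER), and let $s\in[k]$. There is a constant $K$, depending only on the parameters of the model, such that the failure probability $f$ of each algorithm in Table 1 and its entry $g$ satisfy
$$e^{-Kg}\le f\le Ke^{-g/K}.$$
Moreover, in (Reg) and for fixed $k$, the failure probability of the $(k,1)$-LWL tends to $e^{-\Lambda_{k+1}}$.

For example, in the limit, the $(3,1)$-LWL identifies about $96.4\%$ of all cubic graphs and misses less than a $5\cdot10^{-7}$ fraction of all 4-regular graphs.

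The upper bounds follow from two results on equitable partitions.

**Theorem 2.** Let $1\le m\le\sqrt n$. In (Reg), the probability that $G$ is connected and has an equitable partition with at least two classes and defect at least $m$ is $O(n^{-m/16})$. In particular, with probability $1-o(1)$, every equitable partition of $G$ has either one class or $n$ classes.

**Theorem 3.** Let $1\le m\le n^{1/4}$ in (Irr), or let $1\le m\le\log^a n$ in (ER), where $a\ge1$ is fixed. The probability that at least $m$ kernel nodes share their 1-WL color with another node is $O(n^{-m/17})$.

#### 3.1.1 Proofs of Theorems 2 and 3

We first treat partitions without large classes.

**Lemma 4.** Consider a configuration model on $N$ nodes with degrees in $\{3,\dots,\Delta\}$, and let $1\le m\le\sqrt N$. With probability at least $1-N^{-m/16}$, every equitable partition whose classes have size at most $N/\Delta^{200}$ has defect less than $m$.

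*Proof.* There are $M\ge3N$ half-edges, and $(M-1)!!\ge(M/2)!\ge(M/2e)^{M/2}$. So any $t$ given disjoint pairs are present with probability
$$\frac1{(M-1)(M-3)\cdots(M-2t+1)}\le\big((M-1)!!\big)^{-2t/M}\le(2/N)^t. \tag{1}$$

A *witness* consists of an ordered list $B_1,\dots,B_q$ of the non-singleton classes of a violating partition, together with all pairs that meet these classes. Each such partition gives $q!$ witnesses. Fix $q$, the sizes $c_i=|B_i|\ge2$, and the degrees $d_i\ge3$ of the classes. Put $h_i=c_id_i$ and $\sigma=\sum_i d_i\le\Delta q$. We choose a potential witness in five steps.

1. Choose the classes, in at most $\prod_i(eN/c_i)^{c_i}$ ways.
2. Choose the graph on $[q]$ that records which distinct classes are adjacent. Node $i$ has degree at most $d_i$ in it. Choosing the degrees and then a pairing gives at most $2^\sigma\sigma^{\sigma/2}\le\prod_i(4\Delta q)^{d_i/2}$ possibilities.
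3. For each $i$, choose the number $b_i\le d_i$ of singleton classes adjacent to $B_i$, in at most $2^{d_i}$ ways. Choose these singletons, in at most $N^{b_i}$ ways.
4. For each half-edge of each $B_i$, choose the class of its partner. After steps 2 and 3, there are at most $3\Delta$ options.
5. Choose the partners, going through the classes in order of non-increasing size. A pair between $B_i$ and $B_j$, possibly with $i=j$, has at most $\Delta\min(c_i,c_j)\le\Delta\sqrt{c_ic_j}$ options. A pair to a singleton has at most $\Delta$ options.

A singleton adjacent to $B_i$ is adjacent to every node of $B_i$. Thus at least $2b_i$ pairs join $B_i$ to singletons, and we can pay for the factor $N^{b_i}$ by charging $\sqrt N$ to each of them. After multiplying by (1), a pair between $B_i$ and $B_j$ contributes at most $2\Delta\sqrt{c_i/N}\sqrt{c_j/N}$. A pair between $B_i$ and a singleton contributes at most $2\Delta\sqrt{c_i/N}$.

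Since $1/q!\le(e/q)^q$, the expected number of witnesses divided by $q!$ is at most $\prod_i w_i$, where, dropping the index,
$$w=\Big(\frac{eN}{c}\Big)^{c}\,\frac eq\,(16\Delta q)^{d/2}\,(6\Delta^2)^{h}\Big(\frac cN\Big)^{h/2}\le\Delta^{6h}\Big[q\Big(\frac cN\Big)^{c}\Big]^{d/2-1}.$$
Here we used $c+1\le h/2$, $d\le h/2$, and $\Delta\ge3$. As $q\le N$ and $c\ge2$, the bracket is at most $c(c/N)^{c-1}\le(4c/N)^{c/2}\le1$. Also, $d/2-1\ge d/6$. With $N/c\ge\Delta^{200}$, we obtain
$$w\le(4\Delta^{72}c/N)^{h/12}\le8^{-h}(c/N)^{h/24}\le8^{-cd}(c/N)^{c/8}.$$

We claim that $\sum_i c_i\ge m$ implies $\prod_i(c_i/N)^{c_i/8}\le N^{-m/16}$. This is immediate if all $c_i\le\sqrt N$. Otherwise, a single factor is at most $N^{-\sqrt N/16}$, because $c\log(N/c)$ increases on $[1,N/e]$. Finally, the sum of $\prod_i8^{-c_id_i}$ over all $q\ge1$ and all sizes and degrees is less than one. Markov's inequality finishes the proof. ∎

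For large classes, we cannot afford to lose a constant factor per node, so we count with entropies.

**Lemma 5.** Fix $d\ge3$ and let $\varepsilon=d^{-200}$. The probability that the $d$-regular configuration model is connected and has an equitable partition with a class $B$ satisfying $\varepsilon n<|B|<n$ is $e^{-\Omega(n)}$.

*Proof.* Given a node coloring, pick a uniform node and order its half-edges uniformly. Let $Z_0$ be the color of the node and $Z_1,\dots,Z_d$ the colors at the other ends. All $Z_i$ have the same distribution. With $\mathrm H$ denoting entropy, put
$$\Phi=\mathrm H(Z_0,\dots,Z_d)-\tfrac d2\,\mathrm H(Z_0,Z_1).$$

*Step 1: For fixed $q$ and $\kappa>0$, a coloring with at most $q$ colors and $\Phi\le-\kappa$ exists with probability $e^{-\Omega(n)}$.*

Assign to each node its color and the list of colors at the other ends of its numbered half-edges. The empirical distribution $\nu$ of these lists takes $n^{O(1)}$ values. The law of $(Z_0,\dots,Z_d)$ is the symmetrization of $\nu$, so $\nu$ determines $\Phi$. At most $e^{n\mathrm H(\nu)}\le e^{n\mathrm H(Z_0,\dots,Z_d)}$ assignments have distribution $\nu$.

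Let $e_{xy}=dn\Pr[Z_0=x,Z_1=y]$. If an assignment is realizable, the number of pairings compatible with it is
$$\prod_{x<y}e_{xy}!\,\prod_x(e_{xx}-1)!!\le\prod_{x,y}\sqrt{e_{xy}!}.$$
There are $(dn-1)!!\ge\sqrt{(dn-1)!}$ pairings in total. By Stirling's formula, the assignment is realized with probability at most $n^{O(1)}e^{-(dn/2)\mathrm H(Z_0,Z_1)}$. A union bound gives $n^{O(1)}e^{-\kappa n}$.

*Step 2: Reduction to boundedly many colors.*

Take a partition as in the lemma, and put $\kappa=\varepsilon^4/(2d^2)$. Choose $\gamma\in(0,1/2)$ with $\mathrm H_2(\gamma)+\gamma\log d\le\kappa$, where $\mathrm H_2$ is the binary entropy function. Let $\mu_j$ be the fraction of nodes in classes with size in $(nd^{-j-1},nd^{-j}]$. Since $\sum_j\mu_j\le1$ and the harmonic series diverges, there is a constant $j_0=j_0(d)$ such that $j\mu_j\le\gamma$ for some $j$ with $200\le j\le j_0$.

Give each class larger than $nd^{-j}$ its own color, and give all other nodes the color $*$. This uses at most $d^j\le d^{j_0}$ colors, and $B$ is one of them. Call a node *exceptional* if it has color $*$ and a neighbor of another color. Its class is then larger than $nd^{-j-1}$, so at most $\mu_jn$ nodes are exceptional. For any other node, $Z_0$ determines the multiset of $Z_1,\dots,Z_d$. Therefore
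$$\mathrm H(Z_d\mid Z_0,\dots,Z_{d-1})\le\mathrm H_2(\mu_j)+\mu_j\,j\log d\le\kappa. \tag{2}$$

*Step 3: This coloring has $\Phi\le-\kappa$.*

Consider the mutual informations $I=\mathrm I(Z_0;Z_1)$ and $J=\mathrm I(Z_1;Z_2\mid Z_0)$. As $d\ge3$, the chain rule and (2) give
$$\mathrm H(Z_0,\dots,Z_d)\le\mathrm H(Z_0)+(d-1)(\mathrm H(Z_0)-I)-J+\kappa.$$
Since $\mathrm H(Z_0,Z_1)=2\mathrm H(Z_0)-I$ and $I+J=\mathrm I(Z_0,Z_1;Z_2)$, it follows that
$$\Phi\le-(d/2-1)I-J+\kappa\le-\tfrac12\,\mathrm I(Z_0,Z_1;Z_2)+\kappa. \tag{3}$$

Every node of $B$ has the same number $b$ of half-edges leading into $B$, and $b<d$ by connectivity. The events $\{Z_0=B\}$ and $\{Z_0=B,\,Z_1\ne B\}$ both have probability at least $\varepsilon/d$. Conditioned on them, the event $\{Z_2=B\}$ has probability $b/d$ and $b/(d-1)$, respectively. One of these two numbers differs from $\Pr[Z_2=B]=|B|/n$ by at least $\varepsilon$. This is clear for $b=0$, and for $b\ge1$ they differ from each other by more than $2\varepsilon$.

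Hence the joint law of $(Z_0,Z_1)$ and $Z_2$ has total variation distance at least $\varepsilon^2/d$ from the product of its marginals. Pinsker's inequality gives $\mathrm I(Z_0,Z_1;Z_2)\ge2\varepsilon^4/d^2=4\kappa$. By (3), $\Phi\le-\kappa$, and Step 1 applies. ∎

**Lemma 6.** In (Reg), for $1\le m\le\sqrt n$, the probability that at least $m$ nodes lie outside a largest component is $O(n^{-m/5})$.

*Proof.* In that event, some union of components has size $j$ with $m\le j\le n/2$. In the configuration model, the expected number of such sets of size $j$ is zero for odd $dj$, and otherwise it is
$$\binom nj\binom{dn/2}{dj/2}\Big/\binom{dn}{dj}\le\binom nj\binom{dn}{dj}^{-1/2}\le\binom nj^{-1/2}.$$
The last bound decreases for $j\le n/2$ and is at most $n^{-j/5}$ for $j\le2\sqrt n$. Sum over $j$ and apply (F1). ∎

*Proof of Theorem 2.* The first claim follows from Lemmas 4 and 5 and (F1). For the second, take $m=1$ and use Lemma 6. ∎

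For Theorem 3, we exclude large classes by looking at neighborhoods. Consider a configuration model with $n$ nodes, $\Omega(n)$ half-edges, and degrees at most $\Delta$. An *exploration of depth $R$* picks a uniform root and reveals, breadth-first, the partners of all half-edges of nodes at distance less than $R$ from the root. It stops with a *collision* if the root or the owner of a revealed partner was already seen, in this or an earlier exploration.

Suppose that we run $t$ explorations with independent roots, that each sees at most $\beta$ nodes, and that $t\beta=o(n)$. Each reveals at most $\beta$ pairs, and each partner is uniform among $\Omega(n)$ free half-edges. So, conditioned on any history,
$$\Pr[\text{the next exploration collides}]=O(t\beta^2\Delta/n). \tag{4}$$

*Proof of Theorem 3.* Let $\Delta=D$ in (Irr) and $\Delta=\lceil\log^{a+1}n\rceil$ in (ER). Consider the following conditions, with a suitable constant $\theta>0$.

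- The degrees are at most $\Delta$, there are $\Theta(n)$ half-edges, and no single degree accounts for more than a $1-2\theta$ fraction of the half-edges.
- The kernel has $N=\Omega(n/\Delta)$ nodes.

Both always hold in (Irr). In (ER), the degree bound fails with probability at most $n(e\lambda/\Delta)^\Delta\le n^{-m}$. The rest follows from (F4), which gives the kernel $\Omega(n)$ edges. By (F1), we may thus work in a configuration model satisfying the first condition, and ignore outcomes violating the second.

Let $R=\lceil(\log\log n)^2\rceil$. The *profile* of a node is $(z_1,\dots,z_R)$, where $z_j$ counts the nodes at depth $j$ of its unfolding. There are $n^{o(1)}$ possible profiles. The 1-WL color determines the profile, and profiles of kernel nodes have positive entries.

Fix a positive profile $z$ and run $t=\lceil\sqrt n\rceil$ explorations of depth $R$. Here $\beta=n^{o(1)}$. Suppose that an exploration shows $z$ without a collision. Then, for each $1\le j<R$, the last node discovered at depth $j$ must have the one degree that yields $z_{j+1}$. Given the past, this has probability at most $1-\theta$. By (4), each exploration therefore collides or shows $z$ with conditional probability at most
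$$\rho=(1-\theta)^{R-1}+n^{-1/3}=(\log n)^{-\omega(1)}.$$
If $L_z$ nodes have profile $z$, then $\mathbb E[(L_z/n)^t]\le\rho^t$, so $\Pr[L_z\ge e\rho n]\le e^{-t}$. Thus, except with probability $ne^{-\sqrt n}\le n^{-m}$, every 1-WL class containing a kernel node has size at most $e\rho n\le N/\Delta^{200}$.

The kernel nodes are exactly those whose unfolding has at least three infinite branches at the root. Their neighbors in the kernel are the first kernel nodes on these branches. Hence the kernel nodes form a union of 1-WL classes, and these classes form an equitable partition of the kernel. By (F2) and Lemma 4, the probability that the kernel has such a partition with small classes and defect at least $m$ is at most $N^{-m/16}\le n^{-m/17}$. ∎

#### 3.1.2 Proof of Theorem 1: upper bounds

We first collect what a stable coloring $C$ reveals. Its *node coloring* is $c(v)=C(v,\dots,v)$.

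**Lemma 7.** Let $C$ be a stable $(k,s)$-coloring.

1. Let $k'\le k$ and $s'\le\min(s,k')$. Padding $k'$-tuples with copies of their last entry turns $C$ into a stable $(k',s')$-coloring, which is balanced if $C$ is. In particular, $c$ is equitable, and the power of the $(k,s)$-LWL is monotone in both parameters.
2. If $\mathbf v$ is connected, then $C(\mathbf v)$ determines each $c(v_i)$.
3. For $3\le\ell\le k+1$, the color $c(v)$ determines whether $v$ lies on a cycle of length $\ell$.

*Proof.* Call a move a *copy* if it replaces $v_j$ by an adjacent entry $v_i$. It is the only $j$-move after which the entries $i$ and $j$ are equal. So the color before a copy determines the color after it.

(1) Padded $(k',s')$-tuples are recognized by their atomic types. This gives balance, and stability for all moves except $k'$-moves with $k'<k$. To perform such a move to a node $u$, first move entry $k'$ to $u$, and then copy $u$ to the later positions. Every intermediate tuple consists of the old entries and $u$, so it has at most $s$ components. The color after the first step determines whether the whole move is allowed and, if so, its final color.

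(2) Take a spanning tree on the entries, rooted at $v_i$. Repeatedly overwrite all occurrences of a leaf by its parent. These copies lead to $(v_i,\dots,v_i)$ and can be chosen from the atomic type alone.

(3) By (1), assume $k=\ell-1$. Let $v=v_1,\dots,v_k,u$ be a cycle. Reversing the copies in (2) leads from $(v,\dots,v)$ to $(v_1,\dots,v_k)$ without changing the first entry. A 1-move then gives the connected tuple $(u,v_2,\dots,v_k)$. If $c(v')=c(v)$, stability lets us imitate these moves from $(v',\dots,v')$ with the same colors. The last two tuples exhibit an $\ell$-cycle through $v'$. ∎

Call a graph *$k$-simple* if each of its components is a tree or has at most $k$ nodes. Induced subgraphs inherit this property.

**Lemma 8.** Let $C$ be a balanced stable $(k,1)$-coloring of $G$ and $H$. Let $U$ be the set of nodes of $G$ whose color under $c$ is not unique in $G$. If $G[U]$ is $k$-simple, then $G\simeq H$.

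*Proof.* Let $U'$ be the corresponding set in $H$, so $|U'|=|U|$. We regard $G[U]$ and $H[U']$ as colored by $c$, which remains equitable on their union.

Let $T$ be a connected colored graph. If $T$ is a tree, the color of a node determines, through its unfolding, whether its component is a copy of $T$. If $T$ has at most $k$ nodes, the color of a tuple determines whether its entries form a whole component isomorphic to $T$. Indeed, by Lemma 7(2), it determines the colors of the entries and hence their degrees in $G[U]$ or $H[U']$. In both cases, balance implies that the two graphs have equally many components isomorphic to $T$.

These components exhaust $U$, and therefore also $U'$. So there is a color-preserving isomorphism $G[U]\to H[U']$. Extend it by matching the uniquely colored nodes. Whether a node is adjacent to a given uniquely colored node depends only on its color, so the extension is an isomorphism. ∎

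Each further component allows the algorithm to hold one node fixed. For $k=2$, a related comparison of local and global aggregation appears in [24].

**Lemma 9.** Let $1\le t<s\le k$. Suppose that each component $A$ of $G$ has nodes $x_1,\dots,x_t$, not necessarily distinct, with the following property. In the coarsest equitable partition of $A$ in which all $x_i$ are singletons, the non-singleton classes together induce a $(k-t)$-simple graph. Then the $(k,s)$-LWL identifies $G$.

*Proof.* Let $C$ be a balanced stable $(k,s)$-coloring of $G$ and $H$. Let $v$ and $v'$ be nodes of the same color, in components $A$ of $G$ and $A'$ of $H$. It suffices to show $A\simeq A'$. Then node colors determine the isomorphism types of components, and balance gives $G\simeq H$.

Starting from $(v,\dots,v)$, move the first $t$ entries along paths to $\mathbf x=(x_1,\dots,x_t)$. Each tuple on the way has at most $t+1\le s$ distinct entries. Imitating these moves in $A'$ gives a $t$-tuple $\mathbf y$ with $C(\mathbf x,v,\dots,v)=C(\mathbf y,v',\dots,v')$. For connected $(k-t)$-tuples $\mathbf u$, let $C'(\mathbf u)$ be $C(\mathbf x,\mathbf u)$ in $A$ and $C(\mathbf y,\mathbf u)$ in $A'$. This is a stable $(k-t,1)$-coloring of $A$ and $A'$.

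We show that $C'$ is balanced. In a connected graph, any two connected tuples are linked by moves: copies lead to constant tuples, and constant tuples can be moved along an edge one entry at a time. As $A$ and $A'$ share a color, they therefore share all colors. If a $j$-move joins two colors, double counting these moves shows that the ratio of their frequencies is the same in $A$ as in $A'$. So the two frequency vectors are proportional. By its atomic type, the color of $\mathbf u=(x_1,\dots,x_1)$ occurs exactly once on each side. Hence the vectors are equal.

The node coloring of $C'$ is equitable and makes each $x_i$ a singleton. Lemma 8 gives $A\simeq A'$. ∎

We now go through the models. The bounds for the $k$-WL follow from those for the $(k-1,k-1)$-LWL.

**Model (Irr).** Every node is a kernel node. By Theorem 3, the 1-WL partition has defect less than $k$, except with probability $O(n^{-k/17})$. The node coloring of any stable coloring refines this partition. Lemma 8 covers $s=1$, and monotonicity covers larger $s$.

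**Model (Reg).** By Lemma 6, we may assume that fewer than $k$ nodes lie outside the largest component $A$. Given its node set, $A$ is a uniform $d$-regular graph conditioned on being connected, an event of probability $1-o(1)$. By Theorem 2, except with probability $n^{-\Omega(k)}$, every equitable partition of $A$ with at least two classes has defect at most $k-1$. For $s\ge2$, Lemma 9 with $t=1$ now applies.

For $s=1$, put
$$\ell=\min\{k+1,\ \lfloor\tfrac13\log_{d-1}n\rfloor\}.$$
By (F3), the probability that $A$ has no cycle of length at most $\ell$ is at most $(1+o(1))e^{-\Lambda_\ell}$. If every node of $A$ lies on such a cycle, then $k$ successive explorations of depth $\ell$ all collide. By (F1) and (4) with $\beta=O(n^{1/3})$, this has probability $O(n^{-1/12})^k$.

Suppose that neither event occurs. By Lemma 7(3), the node coloring $c$ of any stable $(k,1)$-coloring is nonconstant on $A$, so it has defect less than $k$ there. In particular, $A$ carries more than $n-2k$ colors. A component sharing one color with $A$ would carry all of them, so no other component shares a color with $A$. Lemma 8 applies, and
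$$f\le(1+o(1))e^{-\Lambda_\ell}+n^{-\Omega(k)}. \tag{5}$$
If $\ell=k+1$, then $\Lambda_\ell=\Theta((d-1)^k/k)$. Otherwise, $\Lambda_\ell=\Omega(n^{1/3}/\log n)$, which exceeds $k\log n$.

**Model (ER).** Let $s\ge2$. By Theorem 3, except with probability $O(n^{-s/17})$, at most $s-1$ kernel nodes have non-unique 1-WL colors. Apply Lemma 9 with $t=s-1$. In each component, include these nodes among the $x_i$; in a unicyclic component, include a node of the cycle. Every cycle then contains a singleton, so the non-singleton classes induce a forest.

Let $s=1$. Except with probability $O(n^{-1/17})=O(e^{-k/17})$, all kernel nodes have unique colors. Lemma 8 then applies unless some unicyclic component has more than $k$ nodes. By (F4), we only need to consider sizes $j\le\varepsilon n$. The expected number of unicyclic components of such a size is at most
$$\binom nj j^jp^j(1-p)^{j(n-j)}\le\big(\lambda e^{1-\lambda(1-\varepsilon)}\big)^j.$$
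For small $\varepsilon$, the base is less than one. Summing over $j>k$ gives $O(e^{-\Omega(k)})$. ∎

#### 3.1.3 Proof of Theorem 1: lower bounds

For every $r\ge2$, there are non-isomorphic cubic graphs $X_r$ and $Y_r$ with $O(r)$ nodes that are $\mathsf C^r$-equivalent [11]; see also [12]. For any graph $F$, the graphs $X_r\,\dot\cup\,F$ and $Y_r\,\dot\cup\,F$ are again equivalent and non-isomorphic. We need two further sources of equivalent graphs.

**Lemma 10.** Let $d\ge2$. The $(k,1)$-LWL does not distinguish two $d$-regular graphs of the same order whose girths are at least $k+2$.

*Proof.* Color the tuples by their atomic types. Every connected set of at most $k+1$ nodes induces a tree. So a neighbor of $v_j$ outside a connected tuple $\mathbf v$ is adjacent to no entry other than $v_j$, and the number of such neighbors depends only on the type. This gives stability. Embedding a tree node by node shows that each type occurs $n$ times a number depending only on the type and on $d$. This gives balance. ∎

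**Lemma 11.** Let $r=4s+2$. Obtain $X'$ and $Y'$ from $X_r$ and $Y_r$ by replacing each edge with a path of length $2k+1$. For every graph $F$, the $(k,s)$-LWL does not distinguish the non-isomorphic graphs $X'\,\dot\cup\,F$ and $Y'\,\dot\cup\,F$.

*Proof.* Write an original node $u$ as $(u,u,0)$. For $i\in[k]$, write $(u,u',i)$ for the node at distance $i$ from $u$ on the path replacing $uu'$. A connected set of at most $k$ nodes contains at most one original node, so its triples mention at most four original nodes. Thus a $(k,s)$-tuple mentions at most $4s$.

Color a tuple by the following data:

- its entries in $F$, with their positions;
- the numbers $i$ of its other entries, and the equality pattern of the nodes they mention;
- the $\mathsf C^r$-type, in $X_r$ or $Y_r$, of the list of distinct mentioned nodes in order of first occurrence.

The color determines the atomic type. The coloring is balanced, since $X_r$ and $Y_r$ realize each type equally often. The type of a list of length at most $r-2$ determines how many extensions by a pair $(u,u')$ have each type. Together with $i$ and the old color, the extended type determines whether replacing entry $j$ by $(u,u',i)$ is a move, and which color results. Moves inside $F$ agree on both sides. Hence the coloring is stable. ∎

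**All models and algorithms.** We show $f\ge n^{-O(k)}$. It suffices to fool the $(k+1)$-WL, so let $r=k+1$. In (ER), a fixed set of $O(k)$ nodes induces $X_r$ and has no outgoing edges with probability $n^{-O(k)}$.

In (Reg) and (Irr), some degree $d\ge3$ is prescribed for $\Omega(n)$ nodes. The Cartesian products of $X_r$ and $Y_r$ with the complete graph on $d-2$ nodes are $d$-regular. They are $\mathsf C^r$-equivalent, since a strategy in the bijective pebble game can act on the first coordinate. They are non-isomorphic by the unique factorization of connected graphs [20], applied to their components.

In the configuration model, fix $O(k)$ pairs that form the first product on nodes of degree $d$. They are present with probability $n^{-O(k)}$, and the remaining pairing is then simple with probability $\Omega(1)$. In this event, $G$ is not identified.

**Model (Reg), $s=1$.** If $(d-1)^{k+1}>n^{1/3}$, the entry of Table 1 is $k\log n$, and we are done. Otherwise, by (F3), the girth is at least $k+2$ with probability $(1+o(1))e^{-\Lambda_{k+1}}\ge e^{-O(n^{1/3})}$. There are $n^{(d/2-o(1))n}$ graphs in the model, so one isomorphism class has probability $n^{-\Omega(n)}$. Hence at least two isomorphism classes have girth at least $k+2$. By Lemma 10, no graph of such girth is identified. This proves the lower bound and, with (5), the limit for fixed $k$.

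**Model (ER), $s\ge2$.** The graph $X'$ of Lemma 11 has $v=O(ks)$ nodes, $v+O(s)$ edges, and at most $|V(X_r)|!\le n^{O(s)}$ automorphisms. Let $S$ count the unions of components of $G$ that are isomorphic to $X'$. As $k\le\log n$,
$$\mathbb E S\ge(n/2)^v\,n^{-O(s)}\,p^{v+O(s)}(1-p)^{vn}\ge n^{-O(s)}e^{-O(ks)}=n^{-O(s)}.$$
Since $X'$ has $O(s)$ components, we always have $S\le n^{O(s)}$. So $f\ge\Pr[S\ge1]\ge n^{-O(s)}$.

**Model (ER), $s=1$.** Let $S$ count the components that are cycles of length $v=2(k+2)$. By Lemma 10, replacing one of them with two cycles of length $k+2$ goes unnoticed. We have
$$\mathbb ES\ge\frac{(n/2)^v}{2v}\,p^v(1-p)^{vn}=e^{-O(k)},\qquad \mathbb E[S(S-1)]\le(1-p)^{-v^2}(\mathbb ES)^2\le2(\mathbb ES)^2.$$
Hence $f\ge(\mathbb ES)^2/\mathbb E[S^2]\ge e^{-O(k)}$. This completes the proof of Theorem 1. ∎

### 3.2 Asymptotic running time

Sparse Erdős–Rényi graphs can be labeled canonically in time $O(n\log n)$ with high probability [21]. For $\lambda>1$, Theorem 3 gives this bound in expectation, for an algorithm that never fails.

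**Corollary 12.** There is a deterministic canonical labeling algorithm for all graphs whose expected running time in (ER) is $O(n\log n)$.

*Proof.* Choose $a$ such that Babai's canonical labeling algorithm [2] runs in time $\exp(\log^an)$. Compute the kernel and a canonical 1-WL coloring in time $O((n+|E|)\log n)$ [7]. Let $m$ be the number of kernel nodes with non-unique colors. If $m>\log^an$, run Babai's algorithm. By Theorem 3, this adds $o(1)$ to the expected time.

Otherwise, try all $m!$ orders of these nodes. Together with the colors, each order numbers all kernel nodes. The other nodes induce trees and unicyclic components, and we color them by the numbers of their kernel neighbors. Tree canonization [6] and least rotations of circular strings [10] then complete the labeling in time $O((n+|E|)\log n)$. Keep the lexicographically least result.

By Theorem 3, the expected number of orders is $O\big(\sum_{m\le\log^an}m!\,n^{-m/17}\big)=O(1)$. Inputs with more than $\lambda n$ edges have exponentially small probability and take quasipolynomial time, so they contribute $o(1)$. ∎

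## 4 Consequences for SpeqNets

With suitable weights, a $(k,s)$-SpeqNet computes the same partitions as the $(k,s)$-LWL, and no weights give finer ones [18]. Say that the architecture identifies $G$ if, for every $H\not\simeq G$, some depth and weights separate $G$ from $H$. Then Theorem 1 applies to it unchanged. A graph of bounded degree has at most $n^sk^{O(k)}$ many $(k,s)$-tuples, so comparing the entries of Table 1 gives the following result.

**Corollary 13.** Fix $j\ge3$, and let $f_j$ be the failure probability of the $j$-WL, which colors $n^j$ tuples.

1. In (Irr), for some $k=O(j)$, the $(k,1)$-SpeqNet uses $O_j(n)$ tuples and fails with probability $o(f_j)$.
2. In (Reg), the same holds for the $(k,2)$-SpeqNet with $O_j(n^2)$ tuples. For $k=\lceil3\log\log n\rceil$, the $(k,1)$-SpeqNet uses $n^{1+o(1)}$ tuples and fails with probability $o(f_j)$ for every fixed $j$.
3. In (ER), a $(k,s)$-SpeqNet with $2\le k\le\log n$ fails with probability at most $f_j$ only if $s=\Omega(j)$.

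Theorem 2 also applies to other architectures. On almost every $d$-regular graph, *every* nonconstant assignment of node features, followed by enough injective message-passing layers, gives all nodes distinct features. This holds even if the assignment depends on the graph, as structural and positional encodings do.

## 5 Conclusion

We determined how often the sparse and the dense Weisfeiler–Leman algorithms fail on three models of sparse random graphs. In the two models of minimum degree three, tuples with one or two components achieve the rate of the dense hierarchy, at the price of a constant factor in $k$. On Erdős–Rényi graphs, the number of components determines the polynomial rate. Our results concern stable colorings. They leave open the constants in the exponents and the number of layers needed to attain these rates.
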